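# Rare Policy Switches inside a Trust Region: Tight Bounds for Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization keeps each new policy close to the previous one, while low-switching reinforcement learning changes the policy as seldom as possible. We determine how far both can be done at once. Consider linear Markov decision processes (MDPs) with fixed dimension $d\ge4$, fixed horizon $H\ge2$, a fixed initial state and arbitrary finite action sets. Require every update to stay, at every state, in a trust region of fixed radius. As the number of episodes $K$ grows, the minimax expected number of policy switches needed for $\tilde O(\sqrt K)$ regret is

- $(1+o(1))\log_2\ln K\cdot\log^*K$ for the KL divergence,
- $\Theta((\log\log K)^2)$, with an exact constant, for Rényi divergences of finite order above one,
- $\Theta(d\log K)$ for clipped probability ratios.

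If the probability ratio of whole episodes is clipped instead, the answer is $\Theta(dH\log K)$. The lower bounds hold on two-state MDPs and allow stochastic policies and adaptively timed switches. An elimination algorithm with regret polynomial in $d$ and $H$ attains them.

## 1 Introduction

TRPO and PPO (Schulman et al., 2015; 2017) rest on the principle that a policy should change only a little at each update. When deployments are expensive, it should also change rarely. The paper *Provably Efficient Policy Optimization with Rare Policy Switches* (Anonymous) brings these two aims together for linear MDPs. Its algorithm, OPORS, takes a KL-proximal step only when a Gram determinant has grown by a constant factor, and so switches $O(dH\log K)$ times.

Two matters remain open. First, the step size of OPORS is at least of order $\sqrt K$, so consecutive policies can be far apart. Other policy optimization methods with $\sqrt K$ regret under function approximation make $\Theta(K)$ updates (Sherman et al., 2023; Cassel & Rosenberg, 2024; Tan et al., 2025). Second, it is unclear whether $dH\log K$ switches are needed, because the $\Omega(dH/\log d)$ lower bound of Gao et al. (2021) covers only deterministic policies. This leads to the following question.

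> **Q**: *How few policy switches suffice for $\tilde O(\sqrt K)$ regret in linear MDPs when every switch must be small?*

The answer depends on the trust region through one function. The *transit time* $\tau(b)$ is the number of permitted steps needed to raise a probability from $e^{-db}$ to $1-e^{-b}$. Roughly, the optimal number of switches is $\sum_j\tau(2^{-j}\ln K)$. Our contributions, all for a fixed initial state, are as follows.

- **Lower bound (Theorem 3.1).** For $d\ge4$, $H\ge2$ and any divergence obeying the data processing inequality, a low-regret algorithm must complete a separate transit at each of about $\log_2\ln K$ scales. The hard MDPs have two states, and their number of actions is polynomial in $K$.

- **Upper bound (Theorem 4.1).** We give an algorithm that pays one long transit per scale, plus short transits whose expected cost per scale does not depend on $K$. Its expected regret is $\tilde O(d^{3/2}H^3\sqrt K)$, plus at most $H$ per switch.

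- **Exact rates (Theorems 5.1 and 5.2).** For fixed $d$, $H$ and radius, the two bounds give the rates in the abstract as $K\to\infty$. In particular, the order $dH\log K$ cannot be improved under episode-level clipping. State-level clipping removes exactly the factor $H$. A KL trust region reduces the count to order $\log\log K\cdot\log^*K$, and no further.

## 2 Preliminaries

**Notations.** We write $\|z\|_M=\sqrt{z^\top Mz}$, and $[x]_{[0,H]}$ for the projection of $x$ onto $[0,H]$. The iterated logarithm $\log^*x$ counts the applications of $\ln$ needed to bring $x$ to at most $1$. Inequalities between policies hold at every step, state and action.

**Problem Formulation.** An episodic MDP has a countable state space, a finite action set $\mathcal A$, horizon $H$, a fixed initial state $s_1$, kernels $P_h$ and deterministic rewards $r_h\in[0,1]$.

**Assumption 1** (Linear MDP; Jin et al., 2020). *There is a known feature map $\phi$ into $\mathbb R^d$ with $\|\phi\|_2\le1$ such that $P_h(s'|s,a)=\phi(s,a)^\top\mu_h(s')$ and $r_h(s,a)=\phi(s,a)^\top\theta_h$. The unknown parameters satisfy $\|\theta_h\|_2\le\sqrt d$ and $\|\sum_{s'}|\mu_h(s')|\|_2\le\sqrt d$.*

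The learner knows $K$. Before episode $k$ it chooses a stochastic Markov policy $\pi^k$, using all past observations and its own randomness. The *loss* of $\pi$ is $V_1^*(s_1)-V_1^\pi(s_1)$, and $\mathrm{Regret}(K)$ is the total loss of $\pi^1,\dots,\pi^K$. The number of switches is $N=\sum_{k<K}\mathbf 1\{\pi^{k+1}\ne\pi^k\}$.

**Trust Regions.** A *divergence* assigns a value $D(\nu'\|\nu)\in[0,\infty]$ to two distributions on the same finite set. We require $D(\nu\|\nu)=0$ and the data processing inequality: passing both arguments through one Markov kernel does not increase $D$. Examples are total variation, KL, the Rényi divergences $D_q(\nu'\|\nu)=\frac1{q-1}\ln\sum_a\nu'(a)^q\nu(a)^{1-q}$, and
$$D_{\rm clip}(\nu'\|\nu)=\inf\{t\ge0: e^{-t}\nu\le\nu'\le e^t\nu\}.$$
The last is a hard-constraint version of the ratio clipping in PPO.

**Definition 1.** For $\delta>0$, an algorithm is *$(D,\delta)$-proximal* if almost surely $D(\pi_h^{k+1}(\cdot|s)\|\pi_h^k(\cdot|s))\le\delta$ for all $k,h,s$. The first policy is unrestricted.

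**Definition 2** (Transit time). A sequence $p_0,\dots,p_t\in[0,1]$ is *admissible* if $D(\mathrm{Ber}(p_{i+1})\|\mathrm{Ber}(p_i))\le\delta$ for all $i<t$. For $p<p'$, let $\tau(p,p')$ be the least $t$ for which an admissible sequence leads from $p$ to $p'$. For $b\ge1$, put
$$\tau(b)=\tau(e^{-db},\,1-e^{-b}).$$

**Lemma 2.1** (Monotonicity). *If $p\le\tilde p<\tilde p'\le p'$, then $\tau(\tilde p,\tilde p')\le\tau(p,p')$.*

## 3 Lower Bound

### 3.1 Construction

Fix $d\ge4$, $H\ge2$, a regret budget $R\ge\sqrt K$ and $0<\varepsilon\le1/80$.

**Scales.** Let $m=d-3$ and $\rho=\frac12-20\varepsilon\in[\frac14,\frac12)$. For $j\ge1$, set
$$z_j=\tfrac14\rho^{j-1}\ln K,\qquad b_j=\varepsilon z_j,\qquad B_j=\lceil e^{5b_j}\rceil,\qquad \Delta_j=e^{z_j}/R. \tag{1}$$
Let $J$ be the number of indices $j$ with $e^{b_j}\ge 8dR/\sqrt K$, and suppose $J\ge1$.

**A Convex Curve.** A *word* is a sequence $w=(w_1,\dots,w_J)$ with digits $w_j\in\{0,\dots,B_j-1\}$. Put $\ell_j=\prod_{i\le j}(4B_i)^{-1}$ and $\ell_j'=\Delta_j/\ell_j$, and define
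$$x(w)=\sum_j w_j\ell_j,\qquad y(w)=\sum_j w_j\ell'_j .$$
Both increase strictly in lexicographic order (Appendix C.1). Let $g$ be the convex function with $g(0)=0$ whose derivative linearly interpolates the points $(x(w),y(w))$. Its Bregman gap is
$$G(v,w)=g(x(w))-g(x(v))-y(v)\big(x(w)-x(v)\big).$$

**The MDPs.** An action is a tuple $a=(a^1,\dots,a^m)$ of words. For tuples, set $G(u,a)=\frac1m\sum_iG(u^i,a^i)$. The *cell* $C_j(u)$ consists of the actions each of whose words shares its first $j$ digits with the corresponding word of $u$.

The states are $0$ and $1$, the initial state is $0$, and $r_h(s,a)=s$. For $u\in\mathcal A$, define the kernel
$$P^u(1|s,a)=\tfrac12-G(u,a).$$
The MDP $M_u$ uses $P^u$ at step 1 and moves to state $0$ at all later steps. The loss of $\pi$ in $M_u$ is $\sum_a\pi_1(a|0)G(u,a)$.

### 3.2 Switching Analysis

**Theorem 3.1** (Switching lower bound). *Let $d\ge4$, $H\ge2$, $R\ge\sqrt K$, $0<\varepsilon\le1/80$ and $J\ge1$. The MDPs $M_u$ satisfy Assumption 1 with a common feature map and have at most $K^{3\varepsilon d}$ actions. If a $(D,\delta)$-proximal algorithm has expected regret at most $R$ on every $M_u$, then for some $u$,*
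$$\mathbb P_u\Big(N\ge\sum_{j=1}^J\tau(b_j)\Big)\ge1-\frac{\sqrt K}{dR}.$$

**Discussion of Theorem 3.1.** Nothing is assumed about the critic, the update formula or the switching schedule. The main point is that the transit times add up. One might hope to overlap them by moving toward a fine target while a coarse transit is still under way. The construction prevents this, because the next target cannot be identified until the current transit has finished.

### 3.3 Proof Sketch

The curve makes a mistake in digit $j$ cost about $\Delta_j$. It also makes actions outside the current cell an expensive source of information.

**Lemma 3.2** (Gaps and information). *We have $0\le G\le1/64$ and $G(u,u)=0$. For $j\le J$:*

*(a) If $a\notin C_j(u)$, then $G(u,a)\ge\Delta_j/(4m)$.*

*(b) If $u'\in C_{j-1}(u)$, then for every $a$,*
$$\big(G(u,a)-G(u',a)\big)^2\le\tfrac1{64}\Big(e^{24b_j}\Delta_j^2+e^{-2b_j}\,G(u,a)/R\Big).$$

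Draw $u$ uniformly. Write $\nu_k=\pi_1^k(\cdot|0)$, $T_j=e^{-26b_j}\Delta_j^{-2}$ and $t_j=\lfloor T_j\rfloor$. At time $t_j$ the learner does not yet know digit $j$, but by time $t_{j+1}$ it must have acted on it.

**Lemma 3.3** (Forced transit). *We have $1\le t_1<\dots<t_{J+1}\le K$. Under the regret hypothesis of Theorem 3.1, for each $j\le J$, with probability at least $1-3e^{-b_j}$,*
$$\nu_{t_j}(C_j(u))\le e^{-db_j}\qquad\text{and}\qquad\max_{t_j<k\le t_{j+1}}\nu_k(C_j(u))\ge1-e^{-b_j}.$$

By data processing, the $j$-th window then contains at least $\tau(b_j)$ switches. Appendix C gives the full proof.

## 4 Upper Bound

### 4.1 Algorithm

Let $K\ge4$, and set
$$L=\lceil\log_2\log_2K\rceil,\qquad\kappa_j=K^{-2^{-j}},\qquad n_j=\lceil K\kappa_j\rceil,\qquad\bar b=\ln(120H^2).$$
Note that $\kappa_{j-1}=\kappa_j^2$. Algorithm 1 runs in phases and has four components.

**Menus and Nets.** A *menu* $A$ assigns a nonempty set $A_h(s)\subseteq\mathcal A$ to every $(h,s)$, and $\mathrm{Unif}(A)$ is the policy that is uniform on these sets. A submenu $A'$ is a *$\kappa$-net* of $A$ if every $a\in A_h(s)$ has a representative $a'\in A'_h(s)$ with
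$$\phi(s,a)-\phi(s,a')\in\kappa\,\mathrm{conv}(Z-Z),\qquad Z=\phi(s,A_h(s)).$$
We always use nets with at most $(3/\kappa)^d$ actions per state (Lemma F.1).

Phase $j$ has a menu $A^j$, a coarser submenu $E^j$, and an exploration policy $\sigma$ supported on $E^j$. It aims to deploy
$$\mathrm{Mix}_j(\sigma)=\big(1-\tfrac1{2H}\big)\sigma+\tfrac1{4H}\mathrm{Unif}(A^j)+\tfrac1{4H}\mathrm{Unif}(E^j).$$

**Policy Update.** Suppose the deployed policy $\pi$ satisfies $\pi\ge e^{-db}\pi'$. Then $\bar\pi=(\pi-e^{-db}\pi')/(1-e^{-db})$ is a policy. The routine $\mathrm{Move}(\pi',b)$ takes a shortest admissible sequence $p_0,\dots,p_{\tau(b)}$ from $e^{-db}$ to $1-e^{-b}$. For $t=1,\dots,\tau(b)$, it plays $p_t\pi'+(1-p_t)\bar\pi$ for one episode and discards the data.

Each step respects the trust region, by data processing through the kernel that sends $1$ to $\pi'_h(\cdot|s)$ and $0$ to $\bar\pi_h(\cdot|s)$. The last policy $\pi^{\rm new}$ stays deployed and satisfies
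$$(1-e^{-b})\pi'\le\pi^{\rm new}\le\pi'+2e^{-b}\pi. \tag{2}$$

**Sampling.** Outside Move, we will have $\pi\ge(1-\frac3{4H})\sigma$. Mark each step of an episode with probability $(1-\frac3{4H})\sigma_h(a_h|s_h)/\pi_h(a_h|s_h)$, and *keep* the episode if all its steps are marked. An episode is kept with probability $(1-\frac3{4H})^H\ge\frac14$, and a kept episode has exactly the law of an episode of $\sigma$.

**Value Estimation and Elimination.** From the first $k$ kept episodes of the current phase, with features $\phi_h^i$, form
$$\Lambda_h^k=I+\sum_{i\le k}\phi_h^i\phi_h^{i\top},\qquad \hat P_h^kV=\phi^\top(\Lambda_h^k)^{-1}\sum_{i\le k}\phi_h^iV(s_{h+1}^i),\qquad\gamma_h^k=\beta\|\phi\|_{(\Lambda_h^k)^{-1}}.$$
Define $\hat r_h^k$ by the same regression on rewards. For a menu $A$, the estimated remaining uncertainty is $U^{A,k}_{H+1}=0$ and
$$U_h^{A,k}(s)=\Big[\max_{a\in A_h(s)}\big(\hat P_h^kU_{h+1}^{A,k}+2\gamma_h^k\big)(s,a)\Big]_{[0,H]}. \tag{3}$$

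At the end of the phase, take $k=2n_j$, $U=U^{A^j,k}$ and $\hat V_{H+1}=0$, and compute
$$\hat Q_h=\hat r^k_h+\hat P^k_h\hat V_{h+1},\qquad\hat V_h(s)=\Big[\max_{a\in A_h^j(s)}\hat Q_h(s,a)\Big]_{[0,H]}.$$
An action $a\in A_h^j(s)$ *survives* if $U_h(s)=H$ or $\hat Q_h(s,a)\ge\max_{a'\in A_h^j(s)}\hat Q_h(s,a')-2U_h(s)$.

---

**Algorithm 1** Trust-Region Elimination (stopped after $K$ episodes)

Let $A^1$ be a $\kappa_1$-net of the full menu. For $j=1,\dots,L$:

1. Let $E^j$ be a $\frac1{4H}$-net of $A^j$. Set $\sigma\leftarrow\mathrm{Unif}(E^j)$ and clear the data.
2. If $j=1$, deploy $\mathrm{Mix}_1(\sigma)$. Otherwise call $\mathrm{Move}\big(\mathrm{Mix}_j(\sigma),\ \bar b+\ln(1/\kappa_{j-1})\big)$.
3. Collect $n_j$ kept episodes.
4. For $k=n_j,\dots,2n_j-1$:
   - If $k=n_j$, or $\det\Lambda_h^k>2\det\Lambda_h^{\bar k}$ for some $h$, set $\bar k\leftarrow k$, let $\sigma$ play the maximizers in (3) for $U^{E^j,k}$, and call $\mathrm{Move}(\mathrm{Mix}_j(\sigma),\bar b)$.
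   - Collect one kept episode.
5. Let $A^{j+1}$ be a $\kappa_{j+1}$-net of the menu of surviving actions.

---

### 4.2 Regret and Switching Analysis

**Theorem 4.1.** *Suppose Assumption 1 holds, $K\ge4$, and $\tau(b)<\infty$ for all $b\ge1$. There are absolute constants $C_0,C$ such that Algorithm 1 with $\beta=C_0dH\sqrt{\ln(dHK)}$ is $(D,\delta)$-proximal and satisfies*
$$\mathbb EN\le\bar N:=\sum_{j=1}^{L-1}\tau\big(\bar b+2^{-j}\ln K\big)+Cd^2H^2\,\bar b\,\tau(\bar b)\,L,$$
$$\mathbb E\,\mathrm{Regret}(K)\le Cd^{3/2}H^3L^3\ln(dHK)\sqrt K+H\bar N.$$

**Discussion of Theorem 4.1.** The sum in $\bar N$ has the same form as the lower bound. Its arguments decay geometrically because each menu is thinned to the precision that still matters. Using the first menu's size in every phase would lose a factor $\log\log K$ under clipping. We do not claim optimal powers of $d$ and $H$ in the regret, or computational efficiency.

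### 4.3 Proof Sketch

The uniform components of $\mathrm{Mix}_j$ reserve enough probability for every future target, while the probability of discarded actions shrinks quickly.

**Lemma 4.2** (Feasibility). *Every call to Move meets its precondition. Outside these calls, the policy deployed in phase $j$ satisfies $\pi\ge(1-\frac3{4H})\sigma$ and is supported on $A^1$. For $2\le l\le j$, it puts probability at most $\kappa_{l-1}/(H\kappa_j)$ outside $A_h^l(s)$, at every $(h,s)$.*

The determinant rule can fire $\Theta(dH\log K)$ times from a cold start. The uniform episodes of Step 3 remove this dependence on $K$.

**Lemma 4.3** (Short transits). *In each phase, Step 4 makes $O(d^2H^2\bar b)$ calls to Move in expectation.*

**Lemma 4.4** (Quality of menus). *Let $\Gamma=C_1d^{3/2}H^3\ln(dHK)$ for a large absolute constant $C_1$. With probability at least $1-2/K$, for all $j\le L$, every policy supported on $A^j$ has loss at most $j\Gamma/(\kappa_j\sqrt K)$.*

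Apart from transits, phase $j$ lasts $O(K\kappa_j)$ episodes in expectation, so it costs $O(j^2\Gamma\sqrt K)$. Appendix D gives the full proof.

## 5 Rates for Common Trust Regions

Fix $c\ge2$. Consider the $(D,\delta)$-proximal algorithms whose expected regret is at most $\sqrt K\ln^cK$ on every linear MDP with dimension $d$ and horizon $H$. Let $N^*(K)$ be the infimum, over these algorithms, of the worst-case value of $\mathbb EN$.

**Theorem 5.1.** *Fix $d\ge4$, $H\ge2$, $c\ge2$ and $\delta>0$, and let $K\to\infty$. Then the following rates hold. The implicit constants may depend on the fixed parameters.*

| Divergence | $\tau(b)$ | $N^*(K)$ |
|---|---|---|
| Total variation | $\Theta(1)$ | $\Theta(\ln\ln K)$ |
| KL, either argument order | $\log^*b+O(1)$ | $(1+o(1))\,\log_2\ln K\cdot\log^*K$ |
| $D_q$ with $1<q<\infty$, either argument order | $\dfrac{\ln b}{\ln\frac q{q-1}}+O(1)$ | $(1+o(1))\,\dfrac{(\ln\ln K)^2}{2\ln2\cdot\ln\frac q{q-1}}$ |
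| $D_{\rm clip}$ | between $\frac{db-1}\delta$ and $\big\lceil\frac{(d+1)b}\delta\big\rceil$ | eventually between $\dfrac{d\ln K}{500\,\delta}$ and $\dfrac{2d\ln K}\delta$ |

Total variation with $\delta=1$ imposes no constraint, and $D_2$ is equivalent to a $\chi^2$ constraint.

Any update $\pi^{k+1}\propto\pi^k\exp(\alpha Q)$ with $Q\in[0,H]$ is $(D_{\rm clip},\alpha H)$-proximal. With a step size $\alpha$ independent of $K$, the OPORS update therefore needs $\Omega(d\ln K/(\alpha H))$ switches to meet this regret budget, whatever critic and schedule it uses.

Call an algorithm *episode-clipped* if every switch changes $\prod_h\pi_h(a_h|s_h)$ by a factor in $[e^{-\delta},e^\delta]$, for every state-action sequence. This bounds the importance weights of whole episodes between consecutive policies.

**Theorem 5.2.** *Fix $d\ge4$, $H\ge2$, $c\ge2$ and $\delta>0$, and define $N^*(K)$ over episode-clipped algorithms. For all sufficiently large $K$,*
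$$\frac{dH\ln K}{1500\,\delta}\le N^*(K)\le\frac{2dH\ln K}{\delta}.$$

## 6 Conclusion

We determined how many trust-region updates are needed for $\tilde O(\sqrt K)$ regret in linear MDPs, for fixed $d\ge4$, $H\ge2$ and radius. Divergences that agree to second order up to scaling, such as KL and $\chi^2$, give different answers, because the count is decided by how they treat very small probabilities. Theorems 3.1 and 4.1 hold at finite $K$, but the lower-order terms in Section 5 fade slowly, especially for KL. Sharp bounds when $d$ and $H$ grow with $K$ remain open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Anonymous. Provably efficient policy optimization with rare policy switches. Manuscript.
- A. Cassel, A. Rosenberg. Warm-up free policy optimization: improved regret in linear Markov decision processes. arXiv:2407.03065, 2024.
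- N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.
- M. Gao, T. Xie, S. Du, L. Yang. A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494, 2021.
- S. M. H. Hosseini, Y. Abbasi-Yadkori, S. Vakili. Linear bandits under exact sliding-window constraints. arXiv:2610.08745, 2026.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- R. Kleinberg, A. Slivkins, E. Upfal. Bandits and experts in metric spaces. arXiv:1312.1277, 2013.
- I. Mironov. Rényi differential privacy. CSF, 2017.
- D. Pavlichin, T. Weissman. Chained Kullback–Leibler divergences. ISIT, 2016.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.
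- D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. arXiv:2202.06385, 2022.
- Y. Ruan, J. Yang, Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.
- J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. ICML, 2015.
- J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
- U. Sherman, A. Cohen, T. Koren, Y. Mansour. Rate-optimal policy optimization for linear Markov decision processes. arXiv:2308.14642, 2023.
- D. Simchi-Levi, Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.
- K. Tan, W. Fan, Y. Wei. Actor-critics can achieve optimal sample efficiency. arXiv:2505.03710, 2025.
- R. Wang, S. Du, L. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. NeurIPS, 2020.
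- T. Wang, D. Zhou, Q. Gu. Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. arXiv:2101.02195, 2021.
- Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. arXiv:2210.08238, 2022.

## A Additional Related Works

**Limited Adaptivity.** The determinant rule is due to Abbasi-Yadkori et al. (2011), and was applied to linear MDPs by Gao et al. (2021) and Wang et al. (2021). Phase lengths $K^{1-2^{-j}}$ and the rate $\log\log K$ are familiar from bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Simchi-Levi & Xu, 2019) and tabular MDPs (Qiao et al., 2022; Zhang et al., 2022).

The closest lower bounds are those of Ruan et al. (2021). They prove $\Omega(d\log K/\log(d\log K))$ for adversarial contexts. They also note that an $\Omega(\log\log K)$ bound extends to randomized policies, so the first row of Theorem 5.1 is the expected baseline. None of these works restricts the size of a switch. Hosseini et al. (2026) combine rare switching with feasible transitions between actions, under sliding-window constraints on the action sequence.

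**Borrowed Techniques.** Nested hard instances appear in Lipschitz bandits (Kleinberg et al., 2013). Mixture updates go back to Kakade & Langford (2002). Using the bonus as an exploration reward follows Wang et al. (2020). Ruan et al. (2021) initialize a Gram matrix with a design to limit the number of doublings, and Lemma 4.3 adapts that idea. Chains of KL divergences were studied by Pavlichin & Weissman (2016). The one-step Rényi inequality in Appendix B is the probability-preservation bound used by Mironov (2017).

**The OPORS Analysis.** We do not use the regret theorem of OPORS, because its Lemma 3.4 does not hold for arbitrary bounded critics as asserted. Take $H=1$ and two actions. Use the critic $(0,1)$ for one episode, then update once with $(\frac12,0)$ and keep that policy for $K-1$ episodes. The second action retains probability at least $\frac12$. The optimization error against the first action is thus at least $(K-1)/4-1$ for every $\alpha$, whereas the lemma gives $K\ln2/\alpha$. The switch count of OPORS is unaffected.

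## B Transit Times

### B.1 Proof of Lemma 2.1

Let $f$ be the affine map with $f(p)=\tilde p$ and $f(p')=\tilde p'$. Its slope lies in $(0,1]$, so $f(0)\ge\tilde p-p\ge0$ and $f(1)\le\tilde p'+1-p'\le1$. Hence some Markov kernel sends $\mathrm{Ber}(x)$ to $\mathrm{Ber}(f(x))$ for all $x$. By data processing, $f$ maps admissible sequences to admissible sequences. ∎

### B.2 The Transit Times in Theorem 5.1

For a step from $p$ to $p'$, write $\lambda=\ln(1/p)$ and $\lambda'=\ln(1/p')$.

**Total variation.** Equal steps give $1\le\tau(b)\le\lceil1/\delta\rceil$.

**Clipping.** A step multiplies $p$ by at most $e^\delta$, and $1-e^{-b}\ge e^{-1}$. This gives the lower bound. Raising the log-odds by at most $\delta$ is admissible, and the log-odds must rise by at most $(d+1)b$. This gives the upper bound.

For KL and $D_q$, any step with $p\le p'\le e^\delta p$ is admissible, since both divergences are at most the largest log-ratio. Once $\lambda=O(1)$, we can therefore reach $p=1$ in $O(1)$ steps. By Lemma 2.1, it remains to count the steps needed to bring $\lambda$ from $db$ down to a constant.

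**KL.** We have $\mathrm{kl}(p',p)\ge p'\lambda-\ln2$, so every admissible step satisfies
$$\lambda'\ge\ln\lambda-\ln(\delta+\ln2).$$
For $p'\ge p$ we have $\mathrm{kl}(p',p)\le p'\lambda$. Hence $\lambda'=\ln\lambda-\ln\delta$ is admissible when $\lambda$ exceeds a constant.

For any constant $c_0$, induction shows that the iterates of $\lambda\mapsto\ln\lambda+c_0$ stay within a factor 2 of the iterates of $\ln$, as long as the latter exceed $2(|c_0|+\ln2)$. Both bounds thus give $\log^*(db)+O(1)=\log^*b+O(1)$ steps.

**Rényi.** An admissible step has $p'^qp^{1-q}\le e^{(q-1)\delta}$, so $\lambda'\ge(1-\frac1q)\lambda-\delta$. Conversely, a step with $p'\ge p$ and $p'^qp^{1-q}\le e^{(q-1)\delta}-1$ is admissible, because the other term of the sum is at most 1. So $\lambda'=(1-\frac1q)\lambda+O(1)$ is attainable for large $\lambda$. Solving these affine recursions gives $\ln b/\ln\frac q{q-1}+O(1)$ steps.

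**Swapped arguments.** Reverse the sequence and replace each $p$ by $1-p$. This gives a transit from $e^{-b}$ to $1-e^{-db}$ for the original divergence, to which the same estimates apply. ∎

## C Analysis for Theorem 3.1

For $j\le J$, we will repeatedly use
$$e^{b_j}\ge8d,\qquad4B_j\le e^{6b_j},\qquad z_j\ge80b_j,\qquad2z_{j+1}=z_j-40b_j,\qquad b_{j+1}\le b_j/2. \tag{4}$$

### C.1 Validity of the Construction

For $2\le j\le J$, (4) gives $16B_j^2\le e^{12b_j}\le e^{z_j}\le\Delta_{j-1}/\Delta_j$. Hence $B_j\ell_j=\ell_{j-1}/4$ and $B_j\ell_j'\le\ell_{j-1}'/4$. Backward induction yields $\sum_{i\ge j}(B_i-1)\ell_i\le B_j\ell_j$, and likewise for $\ell'$. So if $v<w$ first differ at digit $j$, then
$$\tfrac34\ell_j\le x(w)-x(v)\le B_j\ell_j,\qquad\tfrac34\ell'_j\le y(w)-y(v)\le B_j\ell'_j. \tag{5}$$

Since $\Delta_1\le K^{-1/4}=e^{-z_1}$, we have $B_1\ell_1'=4B_1^2\Delta_1\le\frac1{16}$. Thus $0\le x\le\frac14$, $0\le y\le\frac1{16}$ and $0\le g\le\frac1{64}$.

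Let $\mathbf 0$ be the tuple with all digits zero. Define vectors in $\mathbb R^{m+3}=\mathbb R^d$ by
$$\phi(s,a)=\Big(\tfrac35,\ \big(\tfrac{x(a^i)}{\sqrt m}\big)_{i\le m},\ \tfrac8m\sum_ig(x(a^i)),\ \tfrac35s\Big),$$
$$\mu(1)=\Big(\tfrac53\big(\tfrac12-G(u,\mathbf 0)\big),\ \big(\tfrac{y(u^i)}{\sqrt m}\big)_{i\le m},\ -\tfrac18,\ 0\Big),\qquad\mu(0)=\tfrac53e_1-\mu(1).$$
Then $\phi(s,a)^\top\mu(s')=P^u(s'|s,a)$. The norms satisfy
$$\|\phi\|_2^2\le\tfrac{18}{25}+\tfrac1{16}+\tfrac1{64}<1,\qquad\big\||\mu(0)|+|\mu(1)|\big\|_2^2\le\tfrac{25}9+\tfrac1{64}+\tfrac1{16}<d.$$
The reward uses $\theta_h=\frac53e_d$. The transition to state $0$ uses $\mu(0)=\frac53e_1$ and $\mu(1)=0$. Finally, $|\mathcal A|=\prod_jB_j^m\le e^{12mb_1}\le K^{3\varepsilon d}$.

### C.2 Proof of Lemma 3.2

We have $G(v,w)=\int_{x(v)}^{x(w)}(g'(t)-y(v))\,dt$ with $g'$ increasing. Therefore
$$0\le G(v,w)\le|x(w)-x(v)|\,|y(w)-y(v)|\le\tfrac1{64}. \tag{6}$$

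(a) Suppose $v$ and $w$ first differ at digit $l$. Between them, endpoints included, lie two lexicographically adjacent words that first differ at digit $l$. By (5), the corresponding interval has length at least $\frac34\ell_l$. On it, $|g'-y(v)|$ is affine and varies by at least $\frac34\ell_l'$. Hence $G(v,w)\ge\frac9{32}\Delta_l\ge\Delta_l/4$. If $a\notin C_j(u)$, this applies to one of the $m$ coordinates with some $l\le j$, and $\Delta_l\ge\Delta_j$.

(b) For each coordinate $i$,
$$G(u^i,a^i)-G(u'^i,a^i)=G(u^i,u'^i)+\big(y(u'^i)-y(u^i)\big)\big(x(a^i)-x(u'^i)\big).$$
Let $l\le j$ be the largest index with $a\in C_{l-1}(u)$. Then $a^i$ and $u'^i$ share their first $l-1$ digits. By (5) and (6),
$$|G(u,a)-G(u',a)|\le2B_j\ell_j'\,B_l\ell_l=2B_jB_l\frac{\ell_l}{\ell_j}\Delta_j .$$
If $l=j$, this is at most $\frac18e^{12b_j}\Delta_j$, which gives the first term of the claim.

If $l<j$, then (4) gives
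$$2B_jB_l\frac{\ell_l}{\ell_j}\le\tfrac18\exp\Big(6b_j+6b_l+6\sum_{i>l}b_i\Big)\le\tfrac18e^{15b_l},\qquad\Delta_j^2\le\Delta_{l+1}^2=\frac{e^{-40b_l}\Delta_l}R.$$
In this case $a\notin C_l(u)$, so $\Delta_l\le4mG(u,a)$ by (a). The squared difference is therefore at most $\frac1{64}\cdot4me^{-10b_l}G(u,a)/R\le\frac1{64}e^{-2b_j}G(u,a)/R$. ∎

### C.3 Proof of Lemma 3.3

**The windows.** We have $T_j=R^2e^{-2z_j-26b_j}$ and $R^2\ge K=e^{4z_1}$. By (4), $T_1\ge e^{z_1}\ge4$ and $T_{j+1}/T_j\ge e^{z_j}\ge4$. Since $z_{J+1}\ge z_J/4\ge b_J$, we also have $T_{J+1}\le R^2e^{-2b_J}\le K$. This proves the ordering of the $t_j$. For $j\le J$ we further obtain
$$t_{j+1}-t_j\ge T_{j+1}/2,\qquad T_{j+1}\Delta_j=Re^{40b_j-26b_{j+1}}\ge Re^{27b_j}. \tag{7}$$

**The first inequality.** Let $u'$ keep the first $j-1$ digits of each word of $u$ and set the remaining digits to zero. Compare the laws under $M_u$ and $M_{u'}$ of the learner's randomness and the first $t_j-1$ episodes. These determine $\nu_{t_j}$.

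All probabilities $P^u(1|s,a)$ lie in $[\frac12-\frac1{64},\frac12]$, where $\mathrm{kl}(p,p')\le5(p-p')^2$. Moreover, $\mathbb E_u\sum_kG(u,a_1^k)\le R$. By the chain rule and Lemma 3.2(b), the KL divergence of the two laws is at most
$$\tfrac5{64}\big(T_je^{24b_j}\Delta_j^2+e^{-2b_j}\big)\le e^{-2b_j}.$$
By Pinsker's inequality, their total variation distance is at most $e^{-b_j}$.

Now condition on $u'$ and run the learner in $M_{u'}$. The cell $C_j(u)$ is uniform among $B_j^m$ disjoint sets and independent of this run. The mean of $\nu_{t_j}(C_j(u))$ is therefore at most $e^{-5mb_j}\le e^{-(d+1)b_j}$, where we used $d\ge4$. By Markov's inequality, it exceeds $e^{-db_j}$ with probability at most $e^{-b_j}$. Transferring back to $M_u$, the first inequality fails with probability at most $2e^{-b_j}$.

**The second inequality.** If it fails, Lemma 3.2(a) and (7) give
$$\mathrm{Regret}(K)\ge\frac{T_{j+1}}2\,e^{-b_j}\,\frac{\Delta_j}{4m}\ge Re^{b_j}.$$
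Regret is nonnegative with mean at most $R$, so this has probability at most $e^{-b_j}$. ∎

### C.4 Proof of Theorem 3.1

The events of Lemma 3.3 hold for all $j\le J$ except with probability at most
$$3\sum_{j\le J}e^{-b_j}\le6e^{-b_J}\le\frac{\sqrt K}{dR}.$$
The same bound then holds for some fixed $u$.

The sequence $\nu_k(C_j(u))$ changes only at switches. It is admissible, by data processing through the indicator of $C_j(u)$. On the events above, Lemma 2.1 shows that $\pi^{k+1}\ne\pi^k$ for at least $\tau(b_j)$ indices $k\in[t_j,t_{j+1})$. These intervals are disjoint, so the counts add. ∎

## D Analysis for Theorem 4.1

Since $2n_L\ge K$, the full run of $L$ phases lasts at least $K$ episodes. We analyze the full run. Stopping it early only reduces the regret and the number of switches. Within a phase, we condition on the earlier phases, so the menus are fixed.

### D.1 Proof of Lemma 4.2

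We use induction over the calls to Move. Initially, and after each call by (2), we have $\pi\ge(1-\frac1{4H})\mathrm{Mix}_j(\sigma)$. This gives $\pi\ge(1-\frac3{4H})\sigma$ and
$$\pi\ge\tfrac1{8H}\big(\mathrm{Unif}(A^j)+\mathrm{Unif}(E^j)\big).$$

Any $\sigma'$ supported on $E^j$ satisfies $\sigma'\le(12H)^d\,\mathrm{Unif}(E^j)$. Hence $\mathrm{Mix}_j(\sigma')\le10H(12H)^d\pi\le e^{d\bar b}\pi$, as Step 4 requires.

At the end of phase $j$, each action of $A^j$ has probability at least $(\kappa_j/3)^d/(8H)\ge(e^{-\bar b}\kappa_j)^d$. The next target is supported on $A^{j+1}\subseteq A^j$, so Step 2 is also feasible.

All targets are supported on $A^1$, and by (2) so is $\pi$. For $l\le j$, (2) shows that a call in phase $j$ multiplies the probability outside $A^l$ by at most $2e^{-b}\le1$. For the call that opens phase $i$, this factor is $2e^{-\bar b}\kappa_{i-1}\le\kappa_i/H$. The probability outside $A^l$ is thus at most $\frac1H\prod_{i=l}^j\kappa_i=\kappa_{l-1}/(H\kappa_j)$. ∎

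### D.2 Proof of Lemma 4.3

Write $n=n_j$ and $S_h=\sum_{i=n+1}^{2n}\|\phi_h^i\|^2_{(\Lambda_h^n)^{-1}}$. Between consecutive calls, $\prod_h\det\Lambda_h^k$ at least doubles. The number of calls is therefore at most
$$1+\sum_h\log_2\frac{\det\Lambda_h^{2n}}{\det\Lambda_h^n}\le1+d\sum_h\log_2(1+S_h).$$

Let $\phi'$ be the step-$h$ feature of a fresh episode of $\mathrm{Unif}(E^j)$. Since $\|\phi'\|_{(\Lambda_h^n)^{-1}}\le1$, the Sherman–Morrison formula and exchangeability with the first $n$ kept episodes give
$$\mathbb E\|\phi'\|^2_{(\Lambda_h^n)^{-1}}\le2\,\mathbb E\|\phi'\|^2_{(\Lambda_h^n+\phi'\phi'^\top)^{-1}}\le\frac{2d}{n+1}.$$
The trajectory law of any policy on $E^j$ is at most $(12H)^{dH}$ times that of $\mathrm{Unif}(E^j)$. Hence $\mathbb ES_h\le2d(12H)^{dH}$. By Jensen's inequality, the expected number of calls is at most $1+dH\log_2(1+2d(12H)^{dH})=O(d^2H^2\bar b)$. ∎

### D.3 Proof of Lemma 4.4

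Fix a phase, and write $A=A^j$, $E=E^j$ and $n=n_j\le K$.

**Concentration.** Every nonzero value function used as a regression target has the form
$$s\mapsto\Big[\max_{a\in A'_h(s)}\big(\phi(s,a)^\top w+\xi\|\phi(s,a)\|_{\Lambda^{-1}}\big)\Big]_{[0,H]},$$
with $A'\in\{A,E\}$, $\|w\|_2\le4HK$, $0\le\xi\le2\beta$ and $\Lambda\succeq I$. Maximizing over a fixed menu and clipping are nonexpansive. By Lemma F.2(b), this class has a $1/K$-cover of log-size $O(d^2\ln(\beta dHK))$.

Let $w_V=\sum_{s'}\mu_h(s')V(s')$, so that $\|w_V\|_2\le H\sqrt d$. Then
$$(\hat P_h^k-P_h)V=\phi^\top(\Lambda_h^k)^{-1}\Big(\sum_{i\le k}\phi_h^i\big[V(s_{h+1}^i)-P_hV(s_h^i,a_h^i)\big]-w_V\Big),$$
and $\hat r_h^k-r_h=-\phi^\top(\Lambda_h^k)^{-1}\theta_h$. Apply Lemma F.2(a) with failure probability $1/(HK^2)$ for each $h$. For $C_0$ large enough, with probability at least $1-K^{-2}$,
$$|\hat r_h^k-r_h|+|(\hat P_h^k-P_h)V|\le\gamma_h^k \tag{8}$$
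holds pointwise, for all $h$, all $k\le2n$ and all $V$ in the class. We work on this event.

**True uncertainty.** For $A'\in\{A,E\}$, define $X^{A',k}_{H+1}=0$ and
$$X_h^{A',k}(s)=\min\Big\{H,\ \max_{a\in A'_h(s)}\big(\gamma_h^k+P_hX^{A',k}_{h+1}\big)(s,a)\Big\}.$$
This is nonincreasing in $k$. By (8), $\hat PU+2\gamma$ lies between $PU+\gamma$ and $PU+3\gamma$. Backward induction gives
$$X^{A',k}\le U^{A',k}\le3X^{A',k}. \tag{9}$$

We next compare the two menus. The function $\gamma_h^k+P_hX_{h+1}^{A,k}$ equals $f(\phi(s,a))$ for a seminorm $f(z)=\beta\|z\|_{(\Lambda_h^k)^{-1}}+|z^\top w|$. Since $E$ is a $\frac1{4H}$-net of $A$, the maximum of any seminorm over $E_h(s)$ is at least $1-\frac1{2H}$ times its maximum over $A_h(s)$. Backward induction yields
$$X_h^{E,k}\ge\big(1-\tfrac1{2H}\big)^{H-h+1}X_h^{A,k}\ge\tfrac12X_h^{A,k}. \tag{10}$$

**Exploration.** Consider kept episode $k+1$, where $n\le k<2n$, and let $U=U^{E,\bar k}$. Its actions attain the maxima in (3), so (8) gives $U_h(s_h)\le(3\gamma_h^{\bar k}+P_hU_{h+1})(s_h,a_h)$. Therefore
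$$X_1^{E,2n}(s_1)\le U_1(s_1)\le3\sum_h\gamma_h^{\bar k}(s_h,a_h)+\sum_h\big[P_hU_{h+1}(s_h,a_h)-U_{h+1}(s_{h+1})\big].$$
Sum this over $k$. By Lemma F.3(a), $\gamma_h^{\bar k}\le\sqrt2\gamma_h^k$. By Lemma F.3(b) and Cauchy–Schwarz, the bonus terms total at most $6\beta H\sqrt{nd\ln(1+2n)}$. The other terms are martingale differences bounded by $H$. By Azuma's inequality, they total at most $2H\sqrt{nH\ln K}$ except with probability $K^{-2}$.

Write $X=X^{A,2n}$. By (10), for $C_1$ large enough,
$$12H\,X_1(s_1)\le\Gamma/\sqrt n\le\Gamma/(\kappa_{j+1}\sqrt K). \tag{11}$$

**Elimination.** Let $Q^A$ and $V^A$ be the optimal values of the MDP restricted to $A$. By (8),
$$|\hat Q_h-Q_h^A|\le\gamma_h^{2n}+P_h|\hat V_{h+1}-V_{h+1}^A|.$$
Since $\hat V_h$ and $V_h^A$ both lie in $[0,H]$, induction gives $|\hat V_h-V_h^A|\le X_h$.

Now let $U=U^{A,2n}$. If $U_h(s)<H$, then $X_h(s)<H$, and so $|\hat Q_h-Q_h^A|\le X_h(s)\le U_h(s)$ on $A_h(s)$. It follows that a maximizer of $Q_h^A(s,\cdot)$ over $A_h(s)$ survives, and that every survivor satisfies
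$$V_h^A(s)-Q_h^A(s,a)\le4U_h(s)\le12X_h(s).$$
Both conclusions are immediate when $U_h(s)=H$.

Because $X_{h+1}\le H$, we have $X_h(s)\ge P_hX_{h+1}(s,a)$ for all $a\in A_h(s)$. Hence $\mathbb E_\pi X_h(s_h)\le X_1(s_1)$ for every $\pi$ supported on $A$. The performance difference identity and (11) now give, for every $\pi$ supported on $A^{j+1}$,
$$V_1^A(s_1)-V_1^\pi(s_1)=\sum_h\mathbb E_\pi\big[V_h^A(s_h)-Q_h^A(s_h,a_h)\big]\le\frac{\Gamma}{\kappa_{j+1}\sqrt K}. \tag{12}$$

**Thinning.** The function $Q_h^A$ is linear in the features and varies by at most $12X_h(s)$ over the survivors at $s$. The representative of an optimal survivor therefore has gap at most $12\kappa_{j+1}X_h(s)$. Applying the same identity to the policy that plays these representatives gives
$$V_1^{A^j}(s_1)-V_1^{A^{j+1}}(s_1)\le\Gamma/\sqrt K.$$
Likewise $V_1^*(s_1)-V_1^{A^1}(s_1)\le\kappa_1H^2\le\Gamma/\sqrt K$. So $V_1^*(s_1)-V_1^{A^j}(s_1)\le j\Gamma/\sqrt K$. Together with (12), this proves the claim for $A^{j+1}$. For $A^1$ the claim is simply $H\le\Gamma$. The total failure probability is at most $2L/K^2\le2/K$. ∎

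### D.4 Proof of Theorem 4.1

All switches occur inside Move. Lemma 4.2 therefore shows that the algorithm is proximal, and Lemma 4.3 gives $\mathbb EN\le\bar N$. The episodes inside Move contribute at most $H\bar N$ to the expected regret.

Let $\pi$ be deployed outside Move in phase $j$. At every $(h,s)$, order the actions so that those in later menus come last. Generate $a_h$ from an independent uniform variable $\omega_h$ through the quantile function of $\pi_h(\cdot|s)$. This writes $V^\pi$ as an average of the values of deterministic Markov policies $\pi_\omega$, almost surely supported on $A^1$.

By Lemma 4.2, $\pi_\omega$ is supported on $A^l$ whenever every $\omega_h$ exceeds $\kappa_{l-1}/(H\kappa_j)$. This fails with probability at most $\kappa_{l-1}/\kappa_j$. On the event of Lemma 4.4, classify $\pi_\omega$ by the last of $A^1,\dots,A^j$ that supports it. The loss of $\pi$ is then at most
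$$\frac{j\Gamma}{\kappa_j\sqrt K}+\sum_{l=2}^j\frac{\kappa_{l-1}}{\kappa_j}\cdot\frac{(l-1)\Gamma}{\kappa_{l-1}\sqrt K}\le\frac{j^2\Gamma}{\kappa_j\sqrt K}.$$

Phase $j$ has at most $8n_j\le16K\kappa_j$ such episodes in expectation. Summing over phases gives $16L^3\Gamma\sqrt K$. The failure event of Lemma 4.4 adds at most $HK\cdot2/K$ to the expected regret of the first $K$ episodes. ∎

## E Analysis for Theorems 5.1 and 5.2

Throughout, $R=\sqrt K\ln^cK$ and $\chi=\ln\ln K$.

### E.1 Proof of Theorem 5.1

The transit times were computed in Appendix B.2.

**Upper bounds.** In every row, $\bar N=O(\ln K)$. Algorithm 1 thus has expected regret $O(\chi^3\sqrt K\ln K)$, which is at most $R$ for large $K$.

We have $L=\chi/\ln2+O(1)$, and the last term of $\bar N$ is $O(\chi)$. For $j<L$, we have $\ln(\bar b+2^{-j}\ln K)=\chi-j\ln2+O(1)$. Substituting the transit times bounds $\bar N$ in the four rows by
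$$O(\chi),\qquad\frac{\chi\log^*K}{\ln2}+O(\chi),\qquad\frac{\chi^2}{2\ln2\cdot\ln\frac q{q-1}}+O(\chi),\qquad\frac{(d+1)\ln K}\delta+O(\chi).$$

**Lower bounds.** Fix $\varepsilon$. The probability in Theorem 3.1 tends to one. The cutoff defining $J$ is $b_j\ge c\chi+\ln(8d)$, and $\ln b_j=\chi-j\ln(1/\rho)+O(1)$. Hence
$$J=(1+o(1))\frac{\chi}{\ln(1/\rho)},\qquad\sum_{j\le J}\ln b_j=(1+o(1))\frac{\chi^2}{2\ln(1/\rho)}.$$
Also $\log^*b_j\ge\log^*K-2$ for $j\le J$, since $b_j\ge\chi$. Letting $K\to\infty$ and then $\varepsilon\to0$ proves the first three rows.

For clipping, take $\varepsilon=1/80$, so that $b_1=\ln K/320$. Then $\tau(b_1)\ge(d\ln K/320-1)/\delta$ suffices. ∎

### E.2 Proof of Theorem 5.2

A $(D_{\rm clip},\delta/H)$-proximal algorithm is episode-clipped, so Theorem 5.1 gives the upper bound.

For the lower bound, use Section 3.1 with $\varepsilon=1/80$. Draw $u=(u_1,\dots,u_{H-1})$ uniformly from $\mathcal A^{H-1}$, and use the kernel $P^{u_h}$ at each step $h<H$. By Appendix C.1, this is a linear MDP. The loss of $\pi$ is $\mathbb E_\pi\sum_{h<H}G(u_h,a_h)$. Let $F_u(\pi)$ be the probability that $\pi$ plays $a_h=u_h$ for all $h<H$.

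Along such a trajectory, the first $H-1$ transitions are fair coin flips. So $F_u(\pi)$ is also the probability that $\pi$ plays the action sequence $u$ when all transitions are fair, and $\sum_uF_u(\pi)=1$. Since $\pi^1$ is independent of $u$, Markov's inequality gives $F_u(\pi^1)\le4|\mathcal A|^{-(H-1)}$ with probability at least $\frac34$.

Suppose $F_u(\pi^k)<\frac12$ for every $k$. Lemma 3.2(a) with $j=J$, together with (7) and $T_{J+1}\le K$, gives
$$\mathrm{Regret}(K)\ge K\Delta_J/(8m)\ge4R.$$
This has probability at most $\frac14$.

A switch multiplies $F_u$ by at most $e^\delta$. So with probability at least $\frac12$,
$$\delta N\ge(H-1)\ln|\mathcal A|-\ln8 .$$
Finally, $\ln|\mathcal A|\ge5mb_1\ge d\ln K/320$ and $H-1\ge H/2$. For some $u$ we therefore have $\mathbb E_uN\ge(dH\ln K/1280-2)/\delta$, which proves the claim for large $K$. ∎

## F Supporting Lemmas

**Lemma F.1.** *For $0<\kappa\le1$, every menu has a $\kappa$-net with at most $(3/\kappa)^d$ actions per state.*

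*Proof.* If $Z$ is a single point, keep one action. Otherwise, $\mathrm{conv}(Z-Z)$ is the unit ball of a norm on its span, and $Z$ lies in a translate of this ball. A maximal subset of $Z$ with pairwise distances above $\kappa$ is a net. Comparing volumes bounds its size by $(1+2/\kappa)^d$. ∎

**Lemma F.2** (Jin et al., 2020, Lemma D.4 and the proof of Lemma D.6).

*(a) Let $\phi_i$ be predictable with $\|\phi_i\|_2\le1$, let the states $s_i$ be adapted, and put $\Lambda_k=I+\sum_{i\le k}\phi_i\phi_i^\top$. Let $\mathcal V$ be a class of functions bounded by $H$, with sup-norm covering number $\mathcal N_\epsilon$. With probability at least $1-p$, for all $k$ and all $V\in\mathcal V$,*
$$\Big\|\sum_{i\le k}\phi_i\big(V(s_i)-\mathbb E_{i-1}V(s_i)\big)\Big\|^2_{\Lambda_k^{-1}}\le4H^2\Big(\frac d2\ln(1+k)+\ln\frac{\mathcal N_\epsilon}p\Big)+8k^2\epsilon^2.$$

*(b) Consider the functions $z\mapsto w^\top z+\xi\|z\|_{\Lambda^{-1}}$ on the unit ball, with $\|w\|_2\le W$, $0\le\xi\le B$ and $\Lambda\succeq I$. They have a sup-norm $\epsilon$-cover of log-size at most $d\ln(1+4W/\epsilon)+d^2\ln(1+8\sqrt dB^2/\epsilon^2)$.*

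**Lemma F.3** (Abbasi-Yadkori et al., 2011, Lemmas 11 and 12).

*(a) If $\Lambda'\succeq\Lambda\succ0$, then $\|z\|^2_{\Lambda^{-1}}\le\|z\|^2_{\Lambda'^{-1}}\det\Lambda'/\det\Lambda$ for all $z$.*

*(b) With $\Lambda_k$ as above, $\sum_{i\le k}\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}\le2d\ln(1+k)$.*
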